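\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\NPRP}{\mathsf{NP}=\mathsf{RP}}
\newcommand{\Thm}[1]{\textbf{Thm.}~\ref{#1}}
\newcommand{\Lem}[1]{\textbf{Lemma}~\ref{#1}}
\newcommand{\Sec}[1]{\textbf{Sec.}~\ref{#1}}
\newcommand{\Appx}[1]{\textbf{Appx.}~\ref{#1}}
\newcommand{\Alg}[1]{\textbf{Alg.}~\ref{#1}}

\title{Optimal Leading-Order Regret and the Limits of Polynomial Time in Factored State MDPs with Linear Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
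\maketitle

\begin{abstract}
Factored State MDPs (FSMDPs) describe exponentially large environments through local transition marginals, without assuming independent factors. When the optimal value function is linear in $\phi$ local basis functions, Deng, Devic and Juba stated a polynomial-time algorithm with regret $\tilde O(\tau\phi WGJ\sqrt T)$, and asked whether the dependence on $\phi$ can be removed. We give an algorithm whose regret has leading term $\tilde O((\bar WG+\sigma l)\sqrt{JT})$, where $\bar W\le\sqrt\tau\,W$ and $\phi$ enters only through logarithms. This term is optimal, and an additive term polynomial in $\phi$ is necessary. Our algorithm is not efficient, and we prove that the earlier polynomial-time claim is false unless $\NPRP$, even at induced width three. When a known policy visits every reachable local configuration, we obtain $\tilde O(T^{2/3})$ regret in polynomial time, and no efficient learner improves this exponent unless $\NPRP$.
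\end{abstract}

\section{Introduction}
Reinforcement learning (RL) with many state variables is feasible only if the learner exploits structure. In a Factored MDP (FMDP), each variable evolves according to a few parents \citep{boutilier}. \citet{guestrin} showed how to plan in such models with a local linear basis, and \citet{osband} bounded the regret of learning them with a planning oracle.

\citet{deng} combined these lines of work. They dropped the independence of the factors and assumed that the optimal value function is a combination of $\phi$ local basis functions bounded by $G$, with weights of $\ell_1$ norm at most $W$. Their main theorem asserts that a polynomial-time algorithm has regret $\tilde O(\tau\phi WGJ\sqrt T)$ after $T$ steps, where $\tau$ is the horizon and $J$ is the number of assignments to a scope. They left open the problem of proving a lower bound, and asked whether $\phi$ can be removed from the transition error.

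We answer both questions. Under the same assumptions, with $l$ reward components of noise level $\sigma$, we obtain regret
\[
\tilde O\Big((\bar WG+\sigma l)\sqrt{JT}+\mathrm{poly}(\tau,\phi,J,l,WG)\Big),\qquad W\le\bar W\le\sqrt{\min\{\tau,\phi\}}\,W
\]
(\Thm{thm:main}). The leading term loses the factor $\phi$, and $J$ improves to $\sqrt J$. This term is optimal up to logarithms, and $\phi$ cannot also be removed from the additive term (\Thm{thm:lower}). The main idea is to charge estimation errors to the \emph{true} weights. These are fixed, so their $\ell_1$ budget cannot move to whichever basis function is currently least explored. A family of tests on the signs of residuals makes the remaining error a lower-order term.

Our algorithm does \emph{not} run in polynomial time, so in that respect it falls short of the statement of \citet{deng}. However, their proof has a gap, and we show that their statement cannot be repaired unless $\NPRP$ (\Thm{thm:hard}). To recover polynomial time we add the assumption that a known policy visits each reachable assignment of each scope. A pessimistic linear program then gives $\tilde O(T^{2/3})$ regret, again with only logarithmic dependence on $\phi$ (\Thm{thm:lp}). This exponent is optimal for efficient learners unless $\NPRP$.

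\subsection{Related Works}
\citet{tian}, \citet{chen} and \citet{talebi} sharpen the bounds of \citet{osband}. They assume independent factors, and their leading terms grow polynomially with the number of transition factors. We take from \citet{azar} the ideas of estimating scalar expectations and of treating the product of model error and value error as a lower-order term. Their treatment of this product controls the probability of each next state, which local marginals do not determine.

In our setting $Q^*$ is linear in $O((l+\phi)J)$ known features, so the linear $Q^*/V^*$ results of \citet{du} apply, with polynomial dependence on that dimension. Like them and \citet{jiang}, we are optimistic only at the start of an episode. Our sign tests adapt the variance-aware confidence sets of \citet{zhang} and \citet{kim}, whose bounds for linear mixture MDPs also have the dimension in the leading term. We analyze the tests with the $\ell_1$ eluder argument of \citet{liu}.

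Efficient learners are known under other assumptions. \citet{golowich} obtain logarithmic dependence on the dimension in sparse linear MDPs, and \citet{fan} treats linear Bellman completeness. We assume neither property.

\citet{kane22,kane23} prove that RL with linear $Q^*$ and $V^*$ is computationally hard. We borrow their scheme, in which the agent flips variables of violated clauses and the final reward is too faint to observe. Their features include monomials coupling all pairs of variables, so their results do not cover small width. Our construction has a value function that is \emph{affine} in the assignment.

Our efficient learners use approximate linear programming \citep{defarias,guestrin}. Solving a new program at each visited state follows \citet{shariff}, who assume a simulator and a set of core states.

\section{Preliminaries}
An episode starts from an unknown distribution $\rho$ and lasts $\tau$ steps. Rewards and transitions do not depend on the step, but policies may. For $x=(s,a)\in\mathcal S\times\mathcal A$, let $\bar R(x)$ be the mean reward and let $PV(x)=\E[V(s')\mid x]$. The optimal value functions at step $\ell$ are $V^*_\ell$ and $Q^*_\ell$, with $V^*_{\tau+1}=0$.

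The learner is told the number of episodes $K$, and $T=K\tau$. In episode $k$ it follows a policy $\mu_k$, visits $x_{k,\ell}=(s_{k,\ell},a_{k,\ell})$ for $\ell\le\tau$, and ends at $s_{k,\tau+1}$. We write $\E_k$ for expectation given $\mu_k$ and the earlier episodes, and
\[
\Reg=\sum_{k=1}^K\Delta_k,\qquad \Delta_k=\E_{s\sim\rho}\big[V_1^*(s)-V_1^{\mu_k}(s)\big].
\]

\subsection{Factored State MDPs and Linear Value Functions}
Let $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_m$ with $|\mathcal S_i|\le\kappa$, and let $s[Z]$ be the restriction of $s$ to a scope $Z\subseteq[m]$.

\begin{definition}\label{def:model}
An \emph{instance} is an MDP with known scopes and known basis functions $h_j(s[Z_j^h])\in[-G,G]$, $j\in[\phi]$, such that:
\begin{enumerate}
\item The reward is a sum of $l$ separately observed components. Component $i$ is $\sigma$-subgaussian, where $\sigma\le1$, and has mean $R_i^*(s[Z_i^R],a)\in[0,1]$.
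\item The law of $s'[Z_j^h]$ depends only on $(s[\Pa(Z_j^h)],a)$.
\item $V^*_\ell(s)=w^*_{\ell,0}+\ip{w^*_\ell}{h(s)}$ for all $s$ and $\ell$, where $w^*_\ell\in\mathbb R^\phi$, $\|w_\ell^*\|_1\le W$ and $WG\ge1$.
\end{enumerate}
\end{definition}
This is the model of \citet{deng}, slightly enlarged by leaving the constants $w^*_{\ell,0}$ out of the norm. No independence is assumed among reward components or among next-state variables. All weights with index $\tau+1$ are zero. We set
\[
\bar W=\max\Big\{W,\ \sum_{j=1}^\phi\Big(\frac1\tau\sum_{\ell=1}^\tau (w^*_{\ell,j})^2\Big)^{1/2}\Big\}.
\]
The inequality $\|\cdot\|_2\le\|\cdot\|_1$ gives $\bar W\le\sqrt\tau\,W$, and Cauchy--Schwarz gives $\bar W\le\sqrt\phi\,W$. If the weights $w^*_\ell$ do not depend on $\ell$, then $\bar W=W$. The learner does not need to know $\bar W$.

Put $g_j^*=Ph_j$. Each $R_i^*$ and $g_j^*$ is a table indexed by an action and an assignment to a scope. We call these indices \emph{cells}, and $J$ bounds the number of cells in a table. (In the notation of \citet{deng}, our $J$ is at most $|\mathcal A|\kappa^\zeta$, with $|\mathcal A|$ constant.) For a failure probability $\delta\in(0,1)$, let
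\[
d=\phi J,\qquad Y=4TJWG(\phi+l)/\delta,\qquad \iota=\lceil4\ln Y\rceil .
\]
In algorithms and proofs we rescale the basis so that $G=1$, and hence $W\ge1$.

The \emph{cost network} joins two variables if they lie together in some $Z_i^R$, $Z_j^h$ or $\Pa(Z_j^h)$. For statements about running time, an elimination order of induced width $\omega$ is given, and numerical data have polynomial bit length. The \emph{size} of an instance is
\[
\Sigma=m+|\mathcal A|+\tau+l+\phi+J+WG+\kappa^{\omega+1}.
\]
A possibly randomized learner is \emph{efficient} if it chooses all its actions in time polynomial in $\Sigma$ and $T$.

\section{Efficient Variable Elimination Is Not Enough}\label{sec:hard}
\citet{deng} minimize a linear value function subject to optimistic Bellman inequalities. Their regret analysis uses the claim that these inequalities are tight at the visited states. This can fail, because the optimistic value function need not lie in the span of the basis.

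For example, take $\tau=1$, one action, zero rewards, a constant basis, and one binary state variable that always starts at $0$ and forms the reward scope. Then $V^*\equiv0$ is linear. State $1$ is never visited, so its optimistic reward keeps the solution of the program at $1$ or more. At state $0$, the other side of the inequality tends to $0$.

A different algorithm is unlikely to close this gap.

\begin{theorem}\label{thm:hard}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\NPRP$.
\item[(ii)] For some constants $c,\alpha>0$, an efficient learner has $\Reg\le\Sigma^cT^{1-\alpha}$ with probability at least $2/3$ on every instance.
\item[(iii)] For some constants $c,\alpha>0$, an efficient learner has $\Reg\le\Sigma^cT^{2/3-\alpha}$ with probability at least $2/3$ on every instance in which an episode of uniformly random actions visits each cell with probability at least $1/\Sigma$.
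\end{enumerate}
Each of (ii) and (iii) implies (i) even when restricted to instances with three actions, $\omega\le3$, $w^*_{\ell,0}=0$, and known transitions with conditionally independent factors.
\end{theorem}

The proof is in \Appx{app:hard}. The instances used for (ii) can be padded to meet the normalizations in Theorem~3 of \citet{deng}. That theorem, together with its stated running time, would therefore imply $\NPRP$.

\section{Algorithm}
Before each episode we compute the empirical means $\hat R_i$ and $\hat g_j$ in every cell. A cell with $n\ge1$ earlier visits has width $\beta_i^R=\sigma\sqrt{2\iota/n}$ or $\beta_j=\sqrt{2\iota/n}$, respectively. An unvisited cell has estimate $0$ and width $1$. We suppress the episode index, and write
\[
b(x)=\sum_i\beta_i^R(x)+W\max_j\beta_j(x).
\]

\subsection{Optimism with Sign Tests}
Fix the parameters
\[
\epsilon=\frac1{\lceil4T(\phi+l+W)\rceil},\qquad\gamma=\frac1{256\,\tau d\iota^2},\qquad\Gamma=\frac{9Wd\iota}\gamma .
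\]
Consider triples $f=(w,R,g)$ of weights and tables whose entries are multiples of $\epsilon$, with $\|w_\ell\|_1\le W$, $|w_{\ell,0}|\le\tau l+W$, $R_i\in[0,1]$ and $g_j\in[-1,1]$. Define
\[
V_\ell^w(s)=w_{\ell,0}+\ip{w_\ell}{h(s)},\qquad Q^f_\ell(x)=\sum_iR_i(x)+w_{\ell+1,0}+\ip{w_{\ell+1}}{g(x)}.
\]
We call $f$ a \emph{candidate} if $|V^w_\ell(s)-\max_aQ_\ell^f(s,a)|\le1/T$ for all $s$ and $\ell$. The zero triple is a candidate. The candidate played in episode $k$ is $f_k=(w^k,R^k,g^k)$.

Candidates are screened in two ways. First, in every cell we require
\begin{equation}\label{eq:box}
|R_i-\hat R_i|\le\beta_i^R+\epsilon,\qquad|g_j-\hat g_j|\le\beta_j+\epsilon .
\end{equation}
Second, no linear rule may predict the signs of certain residuals. A \emph{test} is a triple $(\ell,v,\theta)$, where $\ell\in[\tau]$, $v\in(\epsilon\mathbb Z)^\phi$ has $\|v\|_1\le W$, and $\theta$ is a family of tables shaped like $g$ with entries in $\epsilon\mathbb Z\cap[-2,2]$. The vector $v$ is a guess at the true weights. Put
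\[
u_{k'}=w^{k'}_{\ell+1}-v,\qquad \xi_{k'}(g)=\ip{u_{k'}}{g(x_{k',\ell})-h(s_{k',\ell+1})}.
\]
A candidate passes the test at episode $k$ if
\begin{equation}\label{eq:test}
\sum_{k'<k}\sgn\big(\ip{u_{k'}}{\theta(x_{k',\ell})}\big)\,\xi_{k'}(g)\le\gamma\sum_{k'<k}|\xi_{k'}(g)|+\Gamma .
\end{equation}

\begin{algorithm}[ht]
\caption{Optimism with sign tests}\label{alg:main}
\begin{algorithmic}
\FOR{episode $k=1,\dots,K$}
\STATE $\mathcal F_k\leftarrow$ the candidates that satisfy \eqref{eq:box} and pass every test \eqref{eq:test}
\STATE $\hat h_k\leftarrow$ the average of $h(s_{k',1})$ over $k'<k$, with $\hat h_1=0$
\STATE $f_k\leftarrow$ a maximizer of $w_{1,0}+\ip{w_1}{\hat h_k}$ over $\mathcal F_k$, or the zero triple if $\mathcal F_k=\emptyset$
\STATE at each step $\ell$, play an action maximizing $Q_\ell^{f_k}(s_{k,\ell},\cdot)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Two Linear Programs}
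Our efficient learners use real weights $w$ and auxiliary variables $u_{\ell,j}\ge|w_{\ell,j}|$, with $\sum_{j=1}^\phi u_{\ell,j}\le W$ and $u_{\tau+1}=0$. Define
\[
Q_\ell^\pm(x)=\sum_i\big(\hat R_i(x)\pm\beta^R_i(x)\big)+w_{\ell+1,0}+\sum_{j=1}^\phi\big(w_{\ell+1,j}\,\hat g_j(x)\pm u_{\ell+1,j}\,\beta_j(x)\big).
\]
Let $\mathcal K^\pm$ be the polyhedron of pairs $(w,u)$ with $V^w_\ell(s)\ge Q^\pm_\ell(s,a)$ for all $s,a,\ell$. Both are nonempty because the constants are free. By backward induction the constants are bounded below, so the minima that follow exist.

The \emph{pessimistic learner} is given a policy $\mu_0$ and a number $p>0$. It runs $\mu_0$ for the first $N=\lceil(T^2\iota/p)^{1/3}\rceil$ episodes and then freezes its estimates. Afterwards, in state $s$ at step $\ell$, it plays an action maximizing
\[
q_\ell(s,a)=\min_{(w,u)\in\mathcal K^-}Q_\ell^-(s,a).
\]

The \emph{optimistic learner} is the analogue of the algorithm of \citet{deng} for our intervals. In each episode it minimizes $\sum_sV_1^w(s)$ over $\mathcal K^+$ and acts greedily for $Q^+$. Its \emph{slack} is $\mathrm{sl}_{k,\ell}=V_\ell^w(s_{k,\ell})-Q^+_\ell(x_{k,\ell})$.

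\subsection{Runtime}\label{sec:runtime}
For fixed $a$ and $\ell$, the constraints of $\mathcal K^\pm$ say that a sum of terms is nonnegative for all $s$. Each term is affine in $(w,u)$ and depends on one clique of the cost network. By Theorem~4.4 of \citet{guestrin}, such a family is equivalent to a linear system with auxiliary variables, of size polynomial in $m$, $\kappa^{\omega+1}$ and the number of terms. Both learners above are therefore efficient. Rounding the widths up to rationals affects only constants.

In \Alg{alg:main}, candidates, states and tests have polynomial length. The statement ``some member of $\mathcal F_k$ has a given prefix and at least a given objective value'' is thus in $\Sigma_2^{\mathsf p}$. Binary search and prefix search find $f_k$ with polynomially many such queries, at any width.

\section{Regret Analysis}
Our main result needs no assumption on the cost network. Full proofs are in \Appx{app:regret} and \Appx{app:lower}.

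\begin{theorem}\label{thm:main}
On every instance, with probability at least $1-\delta$, \Alg{alg:main} satisfies
\begin{equation}\label{eq:main}
\Reg=O\Big((\bar WG+\sigma l)\,\iota\sqrt{JT}+\tau lJ\iota+WG\,\tau^2(\phi J)^3\iota^5\Big).
\end{equation}
On the same event it also satisfies $\Reg=O(\mathcal B)$, where
\[
\mathcal B=(WG\sqrt\phi+\sigma l)\,\iota\sqrt{JT}+\tau J(l+\phi WG)\iota^2 .
\]
\end{theorem}

To see where $\phi$ disappears, split the transition error at a visited pair as
\[
\ip{w^k}{g^k-g^*}=\ip{w^*}{g^k-g^*}+\ip{w^k-w^*}{g^k-g^*}.
\]
The first term has fixed weights and sums to $\tilde O(\bar W\sqrt{JT})$ at leading order. The sign tests bound the sum of the second term by a small multiple of the total noise in $(V^{w^k}-V^*)(s')$, plus a term polylogarithmic in $T$. Along the learner's own trajectories, $|V^{w^k}-V^*|$ is controlled by the Bellman errors that we are trying to bound. The resulting inequality can be solved for those errors.

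\begin{theorem}\label{thm:lower}
The following hold for every learner, efficient or not.
\begin{enumerate}
\item[(a)] Let $J\ge4$ be even, $\tau\ge2$, $T\ge J$ and $1\le WG\le l$. On some instance with two actions and $\bar W=W$, the expected regret is $\Omega((\bar WG+\sigma l)\sqrt{JT})$.
\item[(b)] Let $\phi=3\cdot2^D-2$ for an integer $D\ge1$, and let $K\le\phi/6$. On some instance with two actions, $l=G=1$ and $\tau,W,J=O(\log\phi)$, the expected regret is at least $K/2$.
\end{enumerate}
\end{theorem}

Call a cell \emph{reachable} if some policy visits it with positive probability.

\begin{theorem}\label{thm:lp}
Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If an episode of $\mu_0$ visits each reachable cell with probability at least $p$, the pessimistic learner has
\[
\Reg=O\big(\tau(WG+l)(\iota/p)^{1/3}\,T^{2/3}\big).
\]
\item[(b)] On every instance, the optimistic learner has $\Reg\le O(\mathcal B)+\sum_{k,\ell}\E_k[\mathrm{sl}_{k,\ell}]$.
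\end{enumerate}
\end{theorem}

\paragraph{Discussion}
Before simplification, the transition term of \citet{deng} is $\tilde O(\phi WGJ\sqrt T)$, without the factor $\tau$. Ours is smaller than this by a factor $\phi\sqrt J\,W/\bar W\ge\sqrt{\phi J}$, up to logarithms. The additive term in \eqref{eq:main} is large, but $\mathcal B$ already gains the factor $\sqrt{\phi J}$ with an additive term of the same order as theirs, again up to logarithms. The reward term $\sigma l\sqrt{JT}$ is necessary by \Thm{thm:lower}(a). By part (b), no bound of the form $\mathrm{poly}(\tau,WG,J,l,\log\phi)\,T^{1-\alpha}$ holds for all $T$.

The assumption in \Thm{thm:lp}(a) concerns cells only, so $\mu_0$ may miss almost all states. For example, if $\rho$ is uniform, random actions give $p\ge1/J$. Part (b) shows that when the tightness used by \citet{deng} holds for our program, the improved bound $\mathcal B$ is attained in polynomial time.

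\section{Future Work}
Our leading term is tight in terms of $\bar W$. In terms of $W$ alone, a gap of $\sqrt{\min\{\tau,\phi\}}$ remains. The correct power of $\phi$ in the additive term lies between one and three. Finally, our hard instances have one variable with a polynomially large alphabet. We do not know whether efficient learning is possible when both the alphabets and the width have constant size.

\begin{thebibliography}{99}\small
\bibitem[Azar et~al.(2017)]{azar} M.~G. Azar, I.~Osband, R.~Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
\bibitem[Boutilier et~al.(1995)]{boutilier} C.~Boutilier, R.~Dearden, M.~Goldszmidt. Exploiting structure in policy construction. IJCAI, 1995.
\bibitem[Chen et~al.(2021)]{chen} X.~Chen, J.~Hu, L.~Li, L.~Wang. Efficient reinforcement learning in factored MDPs with application to constrained RL. ICLR, 2021.
\bibitem[de~Farias and Van~Roy(2003)]{defarias} D.~P. de~Farias, B.~Van~Roy. The linear programming approach to approximate dynamic programming. Operations Research, 2003.
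\bibitem[Deng et~al.(2022)]{deng} Z.~Deng, S.~Devic, B.~Juba. Polynomial time reinforcement learning in factored state MDPs with linear value functions. AISTATS, 2022. arXiv:2107.05187.
\bibitem[Du et~al.(2021)]{du} S.~Du, S.~Kakade, J.~Lee, S.~Lovett, G.~Mahajan, W.~Sun, R.~Wang. Bilinear classes: A structural framework for provable generalization in RL. ICML, 2021.
\bibitem[Fan(2026)]{fan} C.~Fan. Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768, 2026.
\bibitem[Golowich et~al.(2024)]{golowich} N.~Golowich, A.~Moitra, D.~Rohatgi. Exploring and learning in sparse linear MDPs without computationally intractable oracles. STOC, 2024.
\bibitem[Guestrin et~al.(2003)]{guestrin} C.~Guestrin, D.~Koller, R.~Parr, S.~Venkataraman. Efficient solution algorithms for factored MDPs. JAIR, 2003.
\bibitem[Jiang et~al.(2017)]{jiang} N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford, R.~Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
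\bibitem[Kane et~al.(2022)]{kane22} D.~Kane, S.~Liu, S.~Lovett, G.~Mahajan. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.
\bibitem[Kane et~al.(2023)]{kane23} D.~Kane, S.~Liu, S.~Lovett, G.~Mahajan, C.~Szepesv\'ari, G.~Weisz. Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940, 2023.
\bibitem[Kim et~al.(2022)]{kim} Y.~Kim, I.~Yang, K.-S. Jun. Improved regret analysis for variance-adaptive linear bandits and horizon-free linear mixture MDPs. NeurIPS, 2022.
\bibitem[Liu et~al.(2022)]{liu} Q.~Liu, A.~Chung, C.~Szepesv\'ari, C.~Jin. When is partially observable reinforcement learning not scary? COLT, 2022.
\bibitem[Osband and Van~Roy(2014)]{osband} I.~Osband, B.~Van~Roy. Near-optimal reinforcement learning in factored MDPs. NeurIPS, 2014.
\bibitem[Shariff and Szepesv\'ari(2020)]{shariff} R.~Shariff, C.~Szepesv\'ari. Efficient planning in large MDPs with weak linear function approximation. NeurIPS, 2020.
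\bibitem[Talebi et~al.(2021)]{talebi} M.~S. Talebi, A.~Jonsson, O.-A. Maillard. Improved exploration in factored average-reward MDPs. AISTATS, 2021.
\bibitem[Tian et~al.(2020)]{tian} Y.~Tian, J.~Qian, S.~Sra. Towards minimax optimal reinforcement learning in factored Markov decision processes. NeurIPS, 2020.
\bibitem[Zachos(1988)]{zachos} S.~Zachos. Probabilistic quantifiers and games. JCSS, 1988.
\bibitem[Zhang et~al.(2021)]{zhang} Z.~Zhang, J.~Yang, X.~Ji, S.~Du. Improved variance-aware confidence sets for linear bandits and linear mixture MDP. NeurIPS, 2021.
\end{thebibliography}

\appendix

\section{Hardness Construction}\label{app:hard}
Let $F=C_1\wedge\dots\wedge C_M$ be a formula on $n$ variables, with $n$ even and three distinct variables in each clause. Fix any satisfying assignment $v^*$. We first define a game with an affine value function, and then realize it with width three.

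\subsection{A Game with an Affine Value Function}
For a literal $\lambda$, let $[\lambda]\in\{0,1\}$ be its value under $v^*$. Let $\mathrm{ag}(v)$ be the number of coordinates on which $v$ and $v^*$ agree. Put
\[
\varepsilon_i=2^{-i-2},\qquad\Psi_{i,\lambda}(x)=\varepsilon_{i+1}\big(2-[\lambda]+[\lambda]\,x\big).
\]
A position consists of a \emph{mode} $c$ and an assignment $v\in\{0,1\}^n$. The actions are $a\in\{1,2,3\}$. We list the modes with their moves and a potential $U(c,v)$.
\begin{itemize}
\item $\mathrm{Start}(i,\lambda)$, for $0\le i\le n$, has $U=\varepsilon_i(1+[\lambda])$. If $i=n$, it is a terminal \emph{failure}. Otherwise $v$ is redrawn uniformly and the mode becomes $\mathrm{Scan}(i,\lambda,5n/2,1)$.
\item $\mathrm{Scan}(i,\lambda,t,j)$, for $i<n$, $0\le t\le5n/2$ and $j\in[M+1]$, has $U=\Psi_{i,\lambda}((\mathrm{ag}(v)+t)/n)$. If $j=M+1$, it is a terminal \emph{success}. Otherwise the first applicable rule is used:
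\begin{enumerate}
\item If $t=0$, go to $\mathrm{Pick}(i,\lambda,y)$ for a uniform $y\in[n]$.
\item If $v$ satisfies $C_j$, go to $\mathrm{Scan}(i,\lambda,t,j+1)$.
\item Flip the $a$th variable of $C_j$ and go to $\mathrm{Scan}(i,\lambda,t-1,1)$.
\end{enumerate}
\item $\mathrm{Pick}(i,\lambda,y)$, for $i<n$, has $U=\Psi_{i,\lambda}(\one[v_y=v^*_y])$. Let $\lambda'$ be the literal on variable $y$ that $v$ makes true. Action $1$ leads to $\mathrm{Start}(i+1,\neg\lambda)$, and the other actions lead to $\mathrm{Start}(i+1,\lambda')$.
\end{itemize}
A move from a terminal position changes nothing.

\begin{lemma}\label{lem:game}
At every position, $0\le U\le1$ and $U(c,v)=\max_a\E[U(c',v')\mid c,v,a]$.
\end{lemma}
\begin{proof}
The arguments of $\Psi$ lie in $[0,7/2]$, so $0\le U\le9/16$. Terminal positions are immediate. For the others, note that $\Psi_{i,\lambda}$ is affine and nondecreasing.

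From Start, the expected potential is $\Psi_{i,\lambda}(1/2+5/2)=2\varepsilon_{i+1}(1+[\lambda])=U$.

From Scan, rule 1 preserves the expectation because $\E_y\one[v_y=v_y^*]=\mathrm{ag}(v)/n$. Rule 2 leaves $U$ unchanged. Under rule 3, no flip increases $\mathrm{ag}(v)+t$. Some flip preserves it, because $v^*$ satisfies $C_j$ and $v$ does not.

From Pick, we have $[\lambda']=\one[v_y=v^*_y]$. The best action gives
\[
\varepsilon_{i+1}\big(1+\max\{1-[\lambda],[\lambda']\}\big)=\varepsilon_{i+1}\big(2-[\lambda]+[\lambda][\lambda']\big)=U.\qedhere
\]
\end{proof}

Play begins in $c_0=\mathrm{Start}(0,\lambda_0)$ for a fixed literal $\lambda_0$, where $U\ge1/4$. A failure has $U\le2^{-n-1}$. If play from $c_0$ reaches a success, then the current $v$ has passed all clauses consecutively, so it satisfies $F$.

\subsection{Realizing the Game with Width Three}
Apart from terminal loops, the graph of possible mode changes is acyclic and computable from $F$. Let $D(c)$ be the length of its longest path from $c$ to a terminal mode, and let $D=\max_cD(c)=O(n^2M)$. Apart from redrawing $v$, a move from $c$ reads or changes a set $I(c)$ of at most three variables.

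The state consists of bits $z_1,\dots,z_n$, indexed cyclically, and a control variable $q\in\mathcal Q$. The control is either an absorbing symbol $\bot$ or a tuple $(c,u,o,\eta)$. Here $u\in\{D(c),\dots,D\}$ counts the remaining moves, $o\in\{0,\dots,n\}$ is an offset with $o=0$ when $u=0$, and $\eta$ is an assignment to $I(c)\cap[o]$. Thus $|\mathcal Q|$ is polynomial in $n$ and $M$. Every state with $q\ne\bot$ encodes a position $(c,v)$, where $v_y=\eta_y$ for $y\in I(c)\cap[o]$ and $v_y=z_{y-o}$ otherwise. The dynamics are as follows.
\begin{itemize}
\item If $u\ge1$ and $o<n$, the control records $\eta_{o+1}=z_1$ when $o+1\in I(c)$, and increments $o$. The bits rotate: $z_y'=z_{y+1}$. The encoded position is unchanged.
\item If $u\ge1$ and $o=n$, the control knows $v$ on $I(c)$ and makes one move of the game. The resulting values on $I(c)$ are written to the corresponding bits, or all bits are redrawn if the move requires it. The control becomes $(c',u-1,0,\emptyset)$.
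\item If $u=0$, then $c$ is terminal. A reward of mean $U(c,v)$ is paid and the control becomes $\bot$. No other step pays a reward.
\end{itemize}
The payment has $n$ independent Bernoulli components. At a failure, each has mean $U/n$. At a success, component $y$ has mean $\frac1n\Psi_{i,\lambda}(\one[z_y=v_y^*]+t/n)$. These means $R_y(q,z_y)$ are nonnegative and sum to $U$.

The initial control is $(c_0,D,0,\emptyset)$, the initial bits are uniform, and $\tau=D(n+1)+1$. From any control other than $\bot$, payment occurs exactly $N(q)=u(n+1)-o$ steps later, whatever the actions. \Lem{lem:game} and backward induction therefore give, at \emph{every} state and step,
\[
V^*_\ell(q,z)=U(c,v)\,\one[N(q)\le\tau-\ell],\qquad V_\ell^*(\bot,z)=0 .
\]
For fixed $q$ this is affine in $z$ with values in $[0,1]$, so its coefficients have $\ell_1$ norm at most $2$. Hence $V^*_\ell$ is linear in the basis functions $\one[q=\tilde q]$ and $\one[q=\tilde q]z_y$, for $\tilde q\in\mathcal Q$ and $y\in[n]$, with $G=1$ and $W=2|\mathcal Q|$.

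The parents of $\{q,z_y\}$ lie in $\{q,z_1,z_y,z_{y+1}\}$. So $J\le24|\mathcal Q|$, and the order $z_2,\dots,z_n,z_1,q$ has induced width at most three. The factors are conditionally independent, because no step randomizes both the control and the bits. The transitions, basis and parameters are computable from $F$ without knowing $v^*$, and $\Sigma$ is polynomial in $n$ and $M$.

To obtain equal alphabets and scopes, enlarge each bit's alphabet and read it modulo two, duplicate actions, and enlarge every reward or parent scope to a set $\{q,z_1,z_y,z_{y+1}\}$ with $2\le y<n$. The width is still at most three, the size remains polynomial, and $l+1\le\phi$.

\subsection{The Reductions}
\begin{proof}[Proof of \Thm{thm:hard}]
If $\NPRP$, the polynomial hierarchy equals $\mathsf{BPP}$ \citep{zachos}. By \Sec{sec:runtime}, \Alg{alg:main} then has an efficient implementation with error probability at most $1/6$. \Thm{thm:main} with $\delta=1/6$ gives (ii) and (iii).

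For the converses we may assume that $n$ is large. Let $p_k$ be the conditional probability that episode $k$ plays from $c_0$ to a success. Since $(1-p)e^p\le1$, the process $\one[\text{no such success by episode }k]\exp(\sum_{k'\le k}p_{k'})$ is a supermartingale. Thus
\begin{equation}\label{eq:hit}
\Pr\Big(\text{no such success, and }\sum_kp_k\ge K/16\Big)\le e^{-K/16}.
\end{equation}

\emph{(ii) implies (i).} Choose a polynomial $K\ge100$ for which the assumed bound is at most $K/16$. Given $F$, run the learner for its allotted time, with the true transitions and all rewards set to zero. Accept if an encoded assignment satisfies $F$. An unsatisfiable formula is never accepted.

Suppose $F$ is satisfiable. In the true instance, $\Delta_k\ge1/4-2^{-n-1}-p_k\ge1/8-p_k$. The regret bound therefore implies $\sum_kp_k\ge K/16$, and by \eqref{eq:hit} a success occurs with probability at least $2/3-e^{-K/16}$. Until the first success, the true run differs from the simulation only if a failure pays a nonzero reward. This has probability at most $K2^{-n-1}$. So we accept with probability at least $1/2$, and 3-SAT is in $\mathsf{RP}$.

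\emph{(iii) implies (i).} Let $K$ be a cube and put $\zeta=K^{-1/3}$. Change the payment components to have means $1/2+\zeta R_y$. Add one step to the horizon and a new initial control, at which all bits are redrawn. There, action $1$ pays reward $1$ and enters the old initial control. The other two actions pay nothing and \emph{jump} to a uniformly random control in $\mathcal Q$.

At the old controls other than $\bot$, the optimal value is now $(n/2+\zeta U)\one[N(q)\le\tau-\ell]$. At the new control it does not depend on $z$. So it is linear in the same kind of basis, with $W=O(n|\mathcal Q|)$ independent of $K$. Random actions visit each cell within two steps with probability at least $1/(36|\mathcal Q|)\ge1/\Sigma$.

Choose $K$ polynomial and large enough that the assumed bound is at most $10^{-4}K^{2/3}=10^{-4}\zeta K$. We have $V_1^*\ge1+n/2+\zeta/4$, while $\mu_k$ earns at most $1+n/2+\zeta(2^{-n-1}+p_k)$. Hence $\Delta_k\ge\zeta(1/8-p_k)$, and the regret bound again implies $\sum_kp_k\ge K/16$. A jump loses at least $1-\zeta\ge1/2$, so the regret bound also implies that the conditional jump probabilities sum to at most $2\cdot10^{-4}K^{2/3}$. Let $N_0=5\cdot10^{-4}K^{2/3}$. By \eqref{eq:hit} and \Lem{lem:convert} below, for large $K$, with probability at least $0.64$ some episode plays from $c_0$ to a success before the number of jumps exceeds $N_0$.

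Now simulate every payment with fair coins. Stop both the true run and the simulation at the first such success, or when the number of jumps exceeds $N_0$. One payment contributes at most $4\zeta^2\sum_yR_y^2\le4\zeta^2U^2$ to the KL divergence of the true run from the simulation. By the chain rule, the total divergence is at most
\[
4\zeta^2\big(N_0+K4^{-n-1}\big)\le0.003 .
\]
By Pinsker's inequality, the two stopped runs are within $0.04$ in total variation. The simulation therefore finds a satisfying assignment with probability at least $0.6$.
\end{proof}

\section{Full Regret Analysis}\label{app:regret}
\subsection{Concentration Guarantees}
\begin{lemma}\label{lem:convert}
Let $Z_k\in[0,B]$ be determined by the end of episode $k$. Each of the following holds with probability at least $1-e^{-x}$:
\[
\sum_kZ_k\le2\sum_k\E_kZ_k+Bx,\qquad\sum_k\E_kZ_k\le2\sum_kZ_k+2Bx .
\]
\end{lemma}
\begin{proof}
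On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp\sum_k(Z_k-2\E_kZ_k)/B$ and $\exp\sum_k(\frac12\E_kZ_k-Z_k)/B$ have expectation at most one. Apply Markov's inequality.
\end{proof}

Let $f^\circ=(w^\circ,R^\circ,g^\circ)$ be the true triple with every entry rounded toward zero to a multiple of $\epsilon$. Rounding changes $V^*$ by at most $(\phi+1)\epsilon$ and $Q^*$ by at most $(l+1+\phi+W)\epsilon$. These sum to at most $1/T$. Also $|w^*_{\ell,0}|\le\tau l+W$, because $0\le V^*_\ell\le\tau l$. So $f^\circ$ is a candidate.

\begin{lemma}\label{lem:good}
With probability at least $1-\delta/4$, the following hold for all $k\le K$.
\begin{enumerate}
\item[(a)] Every entry of $R^*$ and $g^*$ is within its width of its estimate.
\item[(b)] $\|\hat h_k-\E_\rho h\|_\infty\le2\sqrt{\iota/k}$.
\item[(c)] $f^\circ\in\mathcal F_k$.
\end{enumerate}
Part (a) holds with this probability for any learner.
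\end{lemma}
\begin{proof}
The centered observations at successive visits to a cell are martingale differences, and are $\sigma$-subgaussian or $1$-subgaussian. For a fixed cell and visit count, (a) therefore fails with probability at most $2e^{-\iota}$. The same bound applies to each coordinate and episode in (b). The total is at most $4(l+\phi)JTe^{-\iota}\le\delta/8$. Part (a) implies that $f^\circ$ satisfies \eqref{eq:box}.

Fix a test and put
\[
y_{k'}=\frac\gamma{4W}\sgn\big(\ip{u_{k'}}{\theta(x_{k',\ell})}\big)\,\xi_{k'}(g^*).
\]
Given the history through $x_{k',\ell}$, this has mean zero, and $|y_{k'}|\le\gamma\le1/2$. For $|y|\le\gamma$ we have $e^{y-\gamma|y|}\le e^{y-y^2}\le1+y$. So $\exp\sum_{k'<k}(y_{k'}-\gamma|y_{k'}|)$ is a supermartingale. By Ville's inequality, except with probability $e^{-2d\iota}$, the tables $g^*$ satisfy \eqref{eq:test} for all $k$, with $8Wd\iota/\gamma$ in place of $\Gamma$.

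Each coordinate of $v$ or $\theta$ takes at most $Y^2$ values. There are thus at most $\tau Y^{4d}\le\tau e^{d\iota}$ tests, and the total failure probability is at most $\tau e^{-d\iota}\le\delta/8$. Replacing $g^*$ by $g^\circ$ changes each residual by at most $2W\epsilon\le1/(2T)$. The two sides of \eqref{eq:test} move by at most $1$ in total, and $8Wd\iota/\gamma+1\le\Gamma$.
\end{proof}

\subsection{Two Summation Lemmas}
\begin{lemma}\label{lem:width}
For any learner, with widths computed at the start of episode $k$,
\begin{align*}
\sum_{k,\ell}\sum_i\beta_i^R(x_{k,\ell})&\le2\sigma l\iota\sqrt{JT}+2\tau lJ\iota,\\
\sum_{k,\ell}\sum_j|w^*_{\ell+1,j}|\,\beta_j(x_{k,\ell})&\le2\bar W\iota\sqrt{JT}+2\tau dW\iota,\\
\sum_{k,\ell}\max_j\beta_j(x_{k,\ell})&\le2\iota\sqrt{dT}+2\tau d\iota .
\end{align*}
\end{lemma}
\begin{proof}
Suppose each step $t$ is assigned to one of $N$ cells. Let $n_t$ count the steps of earlier episodes assigned to the same cell. At most $2\tau N$ steps have $n_t<\tau$, and we bound their widths by $\iota$. If the $i$th step assigned to a cell has $n_t\ge\tau$, then $i\le n_t+\tau\le2n_t$. Over those steps, $\sum_t1/n_t\le2N(1+\ln T)\le2N\iota$. By Cauchy--Schwarz, for any $c_t\ge0$,
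\[
\sum_{t:\,n_t\ge\tau}c_t\sqrt{2\iota/n_t}\le2\iota\Big(N\sum_tc_t^2\Big)^{1/2}.
\]
For the first two claims, apply this to each table with $N=J$, taking $c_t=\sigma$ or $c_t=|w^*_{\ell+1,j}|$, and sum over the tables. For the third, assign each step to a cell attaining the maximum and take $N=d$. The true visit count of that cell is at least $n_t$.
\end{proof}

The next lemma is a form of the $\ell_1$ eluder bound of \citet{liu}. We include a proof.

\begin{lemma}\label{lem:eluder}
Let $z_k,\theta_k\in\mathbb R^d$ satisfy $\|z_k\|_1\le2W$, $\|\theta_k\|_\infty\le2$ and $\sum_{k'<k}|\ip{z_{k'}}{\theta_k}|\le\Lambda$ for all $k\le K$. Then $\sum_k|\ip{z_k}{\theta_k}|\le2d\iota^2(\Lambda+4W)$.
\end{lemma}
\begin{proof}
Fix $y\in[4W/K,4W]$ and take $\lfloor2\Lambda/y\rfloor+1$ buckets. Process the indices with $|\ip{z_k}{\theta_k}|>y$ in order. Put each $k$ in a bucket whose current members satisfy $\sum_{k'}|\ip{z_{k'}}{\theta_k}|\le y/2$. Such a bucket exists by the hypothesis.

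For that bucket, let $H=\frac{y^2}{16d}I+\sum_{k'}z_{k'}z_{k'}^\top$. Then $\theta_k^\top H\theta_k\le y^2/2$, so Cauchy--Schwarz gives $z_k^\top H^{-1}z_k\ge2$. Inserting $k$ therefore at least triples $\det H$. A bucket of final size $n$ satisfies
\[
3^n\le\big(1+64dW^2K/y^2\big)^d\le(1+4dK^3)^d\le e^{d\iota}.
\]
So at most $(2\Lambda/y+1)d\iota$ indices have $|\ip{z_k}{\theta_k}|>y$. Every term is at most $4W$. Integrating over $y$ bounds the sum by $4W+d\iota(2\Lambda\ln K+4W)$, which gives the claim.
\end{proof}

\subsection{Regret Bound}
\begin{proof}[Proof of \Thm{thm:main}]
We work on the event of \Lem{lem:good} and apply \Lem{lem:convert} twice with $x=\iota$. The total failure probability is at most $\delta$.

\emph{Step 1: Bellman errors.} Write $V^k=V^{w^k}$ and define
\begin{align*}
e_{k,\ell}&=V_\ell^k(s_{k,\ell})-\bar R(x_{k,\ell})-PV^k_{\ell+1}(x_{k,\ell}),\\
A_{k,\ell}&=V^*_\ell(s_{k,\ell})-Q^*_\ell(x_{k,\ell})\ge0,\qquad D_{k,\ell}=(V^k_\ell-V^*_\ell)(s_{k,\ell}).
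\end{align*}
Then $\Delta_k=\E_k\sum_\ell A_{k,\ell}$. Moreover $D_{k,\ell}=e_{k,\ell}-A_{k,\ell}+\E_k[D_{k,\ell+1}\mid x_{k,\ell}]$ and $D_{k,\tau+1}=0$. Unrolling gives
\begin{equation}\label{eq:unroll}
\Delta_k=\E_k\sum_\ell e_{k,\ell}-\E_kD_{k,1},\qquad\E_k|D_{k,\ell}|\le\E_k\sum_{\ell'}|e_{k,\ell'}|+\Delta_k .
\end{equation}
By \Lem{lem:good}(b,c) and the choice of $f_k$, we have $-\E_kD_{k,1}\le4W\sqrt{\iota/k}+1/T\le5W\sqrt{\iota/k}$. With $\mathcal E=\sum_{k,\ell}\E_k|e_{k,\ell}|$, it follows that
\begin{equation}\label{eq:reg}
\Reg\le\mathcal E+10W\sqrt{K\iota}.
\end{equation}
Since $f_k$ is a candidate and the action is greedy,
\begin{equation}\label{eq:e}
|e_{k,\ell}|\le\frac1T+\sum_i\big|(R_i^k-R_i^*)(x_{k,\ell})\big|+\big|\ip{w^k_{\ell+1}}{(g^k-g^*)(x_{k,\ell})}\big| .
\end{equation}
This is always at most $l+3W$, so \Lem{lem:convert} gives
\begin{equation}\label{eq:conv}
\mathcal E\le2\sum_{k,\ell}|e_{k,\ell}|+2\tau(l+3W)\iota .
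\end{equation}
Each table entry of $f_k$ differs from the truth by at most twice its width plus $\epsilon$. Hence $|e_{k,\ell}|\le2/T+2b(x_{k,\ell})$. The first and third parts of \Lem{lem:width} now prove $\Reg=O(\mathcal B)$.

\emph{Step 2: charging errors to the true weights.} Put
\[
L=(\bar W+\sigma l)\iota\sqrt{JT}+\tau J(l+\phi W)\iota,\qquad
C=\sum_{k,\ell}\big|\ip{w^k_{\ell+1}-w^\circ_{\ell+1}}{(g^k-g^\circ)(x_{k,\ell})}\big| .
\]
In \eqref{eq:e}, write $w^k=w^*+(w^k-w^*)$. The reward errors and the terms with $w^*$ sum to $O(L)$, by the first two parts of \Lem{lem:width}. Each remaining term differs from the corresponding summand of $C$ by at most $2(\phi+W)\epsilon\le1/T$. So \eqref{eq:conv} gives
\begin{equation}\label{eq:EC}
\mathcal E\le2C+O(L).
\end{equation}

\emph{Step 3: applying the tests.} Fix $\ell$ and take $v=w^\circ_{\ell+1}$. Let $X_\ell=\sum_{k\le K}|\xi_k(g^\circ)|$ and $\theta_k=g^k-g^\circ$. View tables as vectors in $\mathbb R^d$. Let $z_k$ have entry $u_{k,j}$ at the cell of table $j$ containing $x_{k,\ell}$, and zeros elsewhere. Then $\|z_k\|_1\le2W$, and
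\[
\xi_{k'}(g^k)-\xi_{k'}(g^\circ)=\ip{u_{k'}}{\theta_k(x_{k',\ell})}=\ip{z_{k'}}{\theta_k}.
\]
At episode $k$, the candidate $f_k$ passes the test $(\ell,v,\theta_k)$, and $f^\circ$ passes $(\ell,v,-\theta_k)$. Let $S_k=\sum_{k'<k}|\ip{z_{k'}}{\theta_k}|$. Adding the two inequalities gives
\[
S_k\le\gamma\sum_{k'<k}\big(|\xi_{k'}(g^k)|+|\xi_{k'}(g^\circ)|\big)+2\Gamma\le\gamma(2X_\ell+S_k)+2\Gamma .
\]
Thus $S_k\le4\gamma X_\ell+4\Gamma$ for every $k$. Apply \Lem{lem:eluder} and sum over $\ell$. With $X=\sum_\ell X_\ell$,
\begin{equation}\label{eq:CX}
C\le8d\iota^2\big(\gamma X+\tau(\Gamma+W)\big)=\frac X{32\tau}+O(W\tau^2d^3\iota^5).
\end{equation}

\emph{Step 4: bounding the residuals.} Each summand of $X$ is within $2(\phi+W)\epsilon\le1/T$ of
\[
\big|\ip{w^k_{\ell+1}-w^*_{\ell+1}}{g^*(x_{k,\ell})-h(s_{k,\ell+1})}\big|=\big|\E_k[D_{k,\ell+1}\mid x_{k,\ell}]-D_{k,\ell+1}\big| .
\]
This quantity is at most $4W$, and its $\E_k$-expectation is at most $2\E_k|D_{k,\ell+1}|$. By \Lem{lem:convert}, \eqref{eq:unroll} and \eqref{eq:reg},
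\[
X\le1+4\tau(\mathcal E+\Reg)+4W\tau\iota\le8\tau\mathcal E+O(\tau L).
\]
Substituting into \eqref{eq:CX} and then \eqref{eq:EC} yields
\[
\mathcal E\le\tfrac12\mathcal E+O\big(L+W\tau^2d^3\iota^5\big).
\]
Solving for $\mathcal E$ and using \eqref{eq:reg} proves \eqref{eq:main}.
\end{proof}

\subsection{The Linear Programming Learners}
\begin{proof}[Proof of \Thm{thm:lp}]
On the event of \Lem{lem:good}(a), every pair $(w,u)$ meeting the norm constraints satisfies
\begin{equation}\label{eq:sandwich}
0\le\pm\big(Q_\ell^\pm(x)-\bar R(x)-PV^w_{\ell+1}(x)\big)\le2b(x).
\end{equation}

(a) If $pN<8\iota$, then $T^{1/3}<3(\iota/p)^{1/3}$, and the trivial bound $lT$ suffices. If $K\le N$, the bound $N\tau l$ suffices. Otherwise, by a Chernoff bound, every reachable cell gets at least $pN/2$ visits, except with probability $(l+\phi)Je^{-\iota}\le\delta/8$. Then $b(x)\le\bar b:=2(W+l)\sqrt{\iota/(pN)}$ at every reachable pair $x$.

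The pair $(w^*,|w^*|)$ lies in $\mathcal K^-$ by \eqref{eq:sandwich}, and it shows that $q_\ell\le Q^*_\ell$. Conversely, every $(w,u)\in\mathcal K^-$ has $V^w_{\ell+1}\ge\max_aQ^-_{\ell+1}(\cdot,a)$. Backward induction with \eqref{eq:sandwich} gives
\[
Q_\ell^-(x)\ge Q^*_\ell(x)-2(\tau-\ell+1)\bar b
\]
for every $x$ reachable at step $\ell$. So $Q_\ell^*-2\tau\bar b\le q_\ell\le Q^*_\ell$ at those pairs, and each greedy action has $A_{k,\ell}\le2\tau\bar b$. The regret is at most $N\tau l+2\tau\bar bT$. Substituting $N$ gives the claim.

(b) By \eqref{eq:sandwich} and backward induction, every point of $\mathcal K^+$ has $V^w\ge V^*$, so $D_{k,1}\ge0$. Also $e_{k,\ell}\le\mathrm{sl}_{k,\ell}+2b(x_{k,\ell})$. The first identity in \eqref{eq:unroll} holds for any weights and policy, and gives
\[
\Reg\le\sum_{k,\ell}\E_k\big[\mathrm{sl}_{k,\ell}+2b(x_{k,\ell})\big].
\]
Since $b\le(l+W)\iota$, \Lem{lem:convert} and \Lem{lem:width} bound the contribution of $b$ by $O(\mathcal B)$.
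\end{proof}

\section{Lower Bounds}\label{app:lower}
\begin{proof}[Proof of \Thm{thm:lower}]
(a) We embed a standard contextual bandit. Let $N=J/2$ and $\eta=\frac18\sqrt{N/T}$. A state variable $c\in[N]$ is redrawn uniformly at every step. A hidden vector $a^*\in\{0,1\}^N$ specifies the correct action in each context. Each step produces a bit $o'$ of mean $1/2+\eta$ if the action is correct, and $1/2-\eta$ otherwise.

In the first family, this bit is stored in a second state variable $o$, initially zero, and every reward component equals $Wo/l$. Then
\[
V^*_\ell=Wo+(\tau-\ell)W(1/2+\eta),
\]
which is linear in $h_1=o$ with $\bar W=W$. A wrong action before step $\tau$ costs $2\eta W$. In the second family, all $l$ reward components equal $\sigma o'$. Then $V_\ell^*$ is constant, and a wrong action costs $2\eta\sigma l$.

Changing one coordinate of $a^*$ changes the law of the history by KL divergence at most $16\eta^2T/N=1/4$. The total variation distance is therefore below $1/2$. Pair each $a^*$ with the vector that differs from it in the current context. This shows that, for uniform $a^*$, each action is wrong with probability at least $1/4$. At least $T/2$ steps precede the last step of their episode, so some instance has expected regret at least $\frac14\eta T\max\{W,\sigma l\}$, as required.

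For $\tau=2$, the constant in the first family is at most $W$ and can be absorbed into the basis. So the bound $\Omega(W\sqrt{JT})$ does not depend on allowing free constants in Definition~\ref{def:model}.

(b) Hide a string $u^*\in\{0,1\}^D$. The state has a clock $c\in\{0,\dots,2D+1\}$, which increases until it reaches $2D+1$. It also has a bit $z_{i,u}$ for each $0\le i\le2D$ and each binary string $u$ of length $\min\{i,2D-i\}$. Initially $c=0$ and only $z_{0,\emptyset}$ is on. The bits evolve by $z'_{0,\emptyset}=0$ and
\begin{align*}
z'_{i+1,ub}&=z_{i,u}\,\one[a=b]&&(i<D),\\
z'_{i+1,u}&=\sum_{b\in\{0,1\}}z_{i,ub}\,\one[ub\text{ is a prefix of }u^*]&&(D\le i<2D).
\end{align*}
The basis functions are $h_{i,u}=\one[c=i]z_{i,u}$, and there are $3\cdot2^D-2$ of them. Each has the clock and at most two bits as parents, so $J\le16(D+1)$. The reward is $h_{2D,\emptyset}$, and $\tau=2D+1$.

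Let $u^*(i)$ be the prefix of $u^*$ of length $\min\{i,2D-i\}$. From a state with clock $i\le2D$ at step $\ell$, the reward can be earned exactly when $z_{i,u^*(i)}=1$ and $i\ge\ell-1$. Hence
\[
V_\ell^*=\sum_{i=\ell-1}^{2D}h_{i,u^*(i)}
\]
at all states, and we may take $W=2D+1$.

An episode earns reward one if its first $D$ actions spell $u^*$. Otherwise it earns zero, and its observations are determined by its actions. For uniform $u^*$, the probability of any reward in $K\le\phi/6\le2^{D-1}$ episodes is therefore at most $1/2$. The expected regret is at least $K/2$.
\end{proof}

\end{document}
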